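# A SHORT PROOF OF THE PATH THEOREM FOR MODIFYING A SPARSE CHOLESKY FACTORIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a nonzero column $\mathbf w$ be added to or deleted from a sparse matrix $\mathbf A$, with the row order fixed and $\mathbf{AA}^{\mathsf T}$ positive definite before and after. Davis and Hager [*SIAM J. Matrix Anal. Appl.*, 20 (1999), pp. 606–627] showed that the symbolic Cholesky factor of $\mathbf{AA}^{\mathsf T}$, multiplicities included, changes only along one path of the elimination tree, and that the old and new paths are nested. We prove this theorem from the definition of symbolic factorization by a single induction with two cases. No result on fill or elimination trees is used. The same induction gives the pattern of $\mathbf L^{-1}\mathbf w$ and the corresponding theorem for a general positive definite matrix. With numerical cancellation neglected, it also gives their running time, which is proportional to the number of entries of the factors that change.

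**Key words.** Cholesky factorization, sparse matrices, elimination tree, symbolic factorization, matrix updates

**AMS subject classifications.** 65F05, 65F50

## 1. Introduction

This paper gives a short proof of the theorem that underlies sparse Cholesky updating and downdating. Suppose that $\mathbf{AA}^{\mathsf T}=\mathbf{LDL}^{\mathsf T}$ is replaced by $\mathbf{AA}^{\mathsf T}+\sigma\mathbf{ww}^{\mathsf T}$, either by appending $\mathbf w\ne\mathbf 0$ to $\mathbf A$ (an update, $\sigma=1$) or by deleting the column $\mathbf w$ from $\mathbf A$ (a downdate, $\sigma=-1$). Both matrices are assumed positive definite, and the rows are not reordered. Let $k$ be the position of the first nonzero of $\mathbf w$. Davis and Hager [3, Theorem 4.1] proved that the paths from $k$ to the root in the old and new elimination trees are nested, and that every column off the longer path keeps its symbolic pattern and its multiplicities. Their multiple-rank method [4] and the update routines of CHOLMOD [2] grew out of this result.

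The proof in [3] starts from two earlier facts: the fill-path theorem of Rose, Tarjan, and Lueker [12], and the nesting of column patterns along a path [13]. It obtains the inclusion of the paths by one induction inside another, and treats the multiplicities by a third induction on height in the tree. The pattern of $\mathbf L^{-1}\mathbf w$ then needs a further lemma and Gilbert's reachability theorem [8]. Another route is through Liu's description of subtrees as connected components [11], but that description and the fill-path theorem then do most of the work. Dong, Lee, and Ye [5, section 5.2] treat updates that leave the pattern unchanged. A related locality property is the basis of the Bayes tree of Kaess et al. [10].

We instead run the old and new symbolic factorizations side by side. At every step, all the sets on which the two runs disagree lie inside a single set, and that set travels up the new path. This one invariant gives both assertions of the theorem.

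The objects in the argument are known. Elimination on a pool of sets is the classical clique-cover model [7, 14]. The traveling set is the pattern of the working vector in the dense methods of Bennett [1] and Gill et al. [9], and of the working row in the sparse Givens method of George and Heath [6]. Updating a pattern by taking unions along the path is standard practice [2, 3, 4]. The multisets, and the device of queuing changes for a later node, are from [3]. Our contribution is the proof, which we have not found in the literature.

Section 2 fixes notation, and section 3 defines symbolic factorization. Section 4 proves the theorem and derives one algorithm for both symbolic update and symbolic downdate. Section 5 treats the numerical factors, section 6 treats a general positive definite matrix, and section 7 is a summary.

## 2. Notation

We follow the notation of [3]. The matrix $\mathbf A$ is $m$-by-$n$, $\mathbf L$ is unit lower triangular, and $\mathbf D$ is diagonal. The sets $\mathcal A_t$, $\mathcal L_j$, and $\mathcal W$ are the nonzero patterns of column $t$ of $\mathbf A$, column $j$ of $\mathbf L$, and $\mathbf w$, and $k=\min\mathcal W$. Patterns are symbolic: an entry that vanishes only by numerical cancellation counts as nonzero. A bar marks a quantity after the modification.

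With $\min\emptyset=0$, the *parent* of $j$ and the *path* from $j$ are
$$
\pi(j)=\min\,(\mathcal L_j\setminus\{j\}),\qquad \mathcal P(j)=\{j,\ \pi(j),\ \pi(\pi(j)),\ \dots\}\setminus\{0\},
$$
where the sequence ends when it reaches $0$.

The *sum* of several sets is the multiset in which the multiplicity of $i$ is the number of those sets that contain $i$. Sums and differences of multisets act on the multiplicities. The multiset $\mathcal L_j^\sharp$, defined next, has $\mathcal L_j$ as its underlying set.

## 3. Symbolic factorization

It is convenient to keep the sets that await elimination in a *pool*, in which repetitions are allowed.

**Algorithm 1** (symbolic factorization of $\mathbf{AA}^{\mathsf T}$).

> put $\mathcal A_1,\dots,\mathcal A_n$ in the pool
>
> **for** $j=1$ **to** $m$ **do**
>
> &emsp;remove from the pool every set that contains $j$
>
> &emsp;$\mathcal L_j^\sharp=\{j\}+(\text{sum of the removed sets})$
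>
> &emsp;insert $\mathcal L_j\setminus\{j\}$ in the pool
>
> **end for**

Before step $j$, every set in the pool lies in $\{j,\dots,m\}$. Hence *a nonempty set is removed at the step equal to its minimum*, and
$$
\mathcal L_j^\sharp=\{j\}+\sum_{\pi(c)=j}(\mathcal L_c\setminus\{c\})+\sum_{\min\mathcal A_t=j}\mathcal A_t. \tag{3.1}
$$
This is the recurrence that defines the multisets in [3, Algorithm 2]. (The closed formula for the multiplicities in [3] omits the term $\{j\}$. This shifts old and new diagonal multiplicities equally and does not affect the theorems below.)

For completeness, we recall why Algorithm 1 produces the pattern of $\mathbf L$. The pattern of $\mathbf{AA}^{\mathsf T}$ is the union of the squares $\mathcal X\times\mathcal X$ over the sets $\mathcal X$ in the initial pool. Suppose the same holds for the reduced matrix and the pool before step $j$. Then the pivot column has pattern $\mathcal L_j$. Elimination adds $\mathcal L_j\times\mathcal L_j$, which covers the squares of the removed sets, and deletes row and column $j$. So the description holds again before step $j+1$.

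## 4. Modifying the symbolic factors

The following is Theorem 4.1 of [3].

**Theorem 4.1.** *In an update, $\mathcal P(k)\subseteq\overline{\mathcal P}(k)$, and $\overline{\mathcal L}_j^\sharp=\mathcal L_j^\sharp$ whenever $j\notin\overline{\mathcal P}(k)$. In a downdate, $\overline{\mathcal P}(k)\subseteq\mathcal P(k)$, and $\overline{\mathcal L}_j^\sharp=\mathcal L_j^\sharp$ whenever $j\notin\mathcal P(k)$.*

*Proof.* Exchanging $\mathbf A$ and $\overline{\mathbf A}$ turns a downdate into an update, so consider an update. Run Algorithm 1 on $\mathbf A$ and $\overline{\mathbf A}$ side by side. Color the extra set $\mathcal W$ red, and likewise the sets that either run inserts at a step in $\overline{\mathcal P}(k)$. All other sets are black.

In the new run, $\mathcal W$ is replaced at step $k$ by $\overline{\mathcal L}_k\setminus\{k\}$, which is replaced in turn at step $\overline\pi(k)$, and so on. Let $\mathcal W_j$ be the member of this chain that is in the pool before step $j$. By construction,
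$$
j\in\mathcal W_j\iff j\in\overline{\mathcal P}(k). \tag{4.1}
$$
We show by induction that before step $j$,

> $(*)$ the two pools have the same black sets, and every red set is a subset of $\mathcal W_j$.

This is clear for $j=1$. Assume it for $j$. Then both runs remove the same black sets at step $j$.

*Case* 1: $j\notin\overline{\mathcal P}(k)$. By (4.1) and $(*)$, no red set contains $j$. Hence $\overline{\mathcal L}_j^\sharp=\mathcal L_j^\sharp$, both runs insert the same black set, and $(*)$ persists.

*Case* 2: $j\in\overline{\mathcal P}(k)$. Every red set removed lies in $\mathcal W_j$, and the new run removes $\mathcal W_j$ itself. Hence
$$
\overline{\mathcal L}_j=\mathcal L_j\cup\mathcal W_j. \tag{4.2}
$$
Thus $\mathcal W_{j+1}=\overline{\mathcal L}_j\setminus\{j\}$ contains the inserted set $\mathcal L_j\setminus\{j\}$. It also contains the red sets that were not removed, since they lie in $\mathcal W_j\setminus\{j\}$. Again $(*)$ persists.

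Case 1 proves the assertion about multisets, and shows that red sets are removed only at steps in $\overline{\mathcal P}(k)$. If $j\in\overline{\mathcal P}(k)$ and $\pi(j)\ne0$, the red set $\mathcal L_j\setminus\{j\}$ is removed at step $\pi(j)$, so $\pi(j)\in\overline{\mathcal P}(k)$. Starting from $j=k$ gives $\mathcal P(k)\subseteq\overline{\mathcal P}(k)$. ∎

As an example, let the columns of $\mathbf A$ have patterns $\{1,5\}$, $\{2,4\}$, $\{3,4\}$, $\{4\}$, and $\{5\}$, and let $\mathcal W=\{1,2\}$. The two runs are shown below. Here $\mathcal P(1)=\{1,5\}$ and $\overline{\mathcal P}(1)=\{1,2,4,5\}$, and only step 3 falls under Case 1.

| $j$ | nonempty red sets in the old pool | $\mathcal W_j$ | $\mathcal L_j$ | $\overline{\mathcal L}_j$ |
|---|---|---|---|---|
| 1 | none | $\{1,2\}$ | $\{1,5\}$ | $\{1,2,5\}$ |
| 2 | $\{5\}$ | $\{2,5\}$ | $\{2,4\}$ | $\{2,4,5\}$ |
| 3 | $\{4\},\{5\}$ | $\{4,5\}$ | $\{3,4\}$ | $\{3,4\}$ |
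| 4 | $\{4\},\{5\}$ | $\{4,5\}$ | $\{4\}$ | $\{4,5\}$ |
| 5 | $\{5\}$ | $\{5\}$ | $\{5\}$ | $\{5\}$ |

### 4.1. Symbolic update and downdate algorithm

Let $\mathcal S$ be the longer path, that is, $\overline{\mathcal P}(k)$ in an update and $\mathcal P(k)$ in a downdate. Let $\mathcal U_j=\mathcal L_j\cup\overline{\mathcal L}_j$. By (4.2), $\mathcal U_j$ is the pattern of column $j$ for whichever matrix contains $\mathbf w$. The last paragraph of the proof shows that the old and new parents of a node of $\mathcal S$ both lie in $\mathcal S\cup\{0\}$.

In the next algorithm, each node on the path withdraws its old pattern from its old parent and sends its new pattern to its new parent. Every node $j$ has a list $Q_j$ of signed sets, initially empty. Anything sent to $Q_0$ is discarded.

**Algorithm 2** (symbolic update or downdate).

> put $(\sigma,\mathcal W)$ in $Q_k$, and set $j=k$
>
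> **while** $j\neq0$ **do**
>
> &emsp;$\overline{\mathcal L}_j^\sharp=\mathcal L_j^\sharp+\sum_{(s,\mathcal X)\in Q_j}s\mathcal X$, and empty $Q_j$
>
> &emsp;$\overline\pi(j)=\min\,(\overline{\mathcal L}_j\setminus\{j\})$
>
> &emsp;put $(-1,\mathcal L_j\setminus\{j\})$ in $Q_{\pi(j)}$ and $(+1,\overline{\mathcal L}_j\setminus\{j\})$ in $Q_{\overline\pi(j)}$
>
> &emsp;$j=\overline\pi(j)$ if $\sigma=1$, and $j=\pi(j)$ otherwise
>
> **end while**

In all time bounds we assume that workspace of length $m$ has been initialized once, and that a column can be rewritten in time proportional to its length.

**Lemma 4.2.** *Algorithm 2 computes the modified symbolic factorization in time $O\big(\sum_{j\in\mathcal S}|\mathcal U_j|\big)$.*

*Proof.* By Theorem 4.1, only columns in $\mathcal S$ need attention. Subtract the old version of (3.1) from the new one. The terms with $c\notin\mathcal S$ cancel, as do all columns other than $\mathbf w$. With $\delta_{jk}$ the Kronecker delta, this leaves
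$$
\overline{\mathcal L}_j^\sharp-\mathcal L_j^\sharp=\sigma\delta_{jk}\mathcal W+\sum_{c\in\mathcal S,\ \overline\pi(c)=j}(\overline{\mathcal L}_c\setminus\{c\})-\sum_{c\in\mathcal S,\ \pi(c)=j}(\mathcal L_c\setminus\{c\}).
$$
Every $c$ here precedes $j$, so the right side is exactly the content of $Q_j$ when the algorithm reaches $j$.

Each $c\in\mathcal S$ creates two subsets of $\mathcal U_c$, each written once and read at most once, and $\mathcal W\subseteq\mathcal U_k$. Scattering column $j$ into the workspace, and later gathering and clearing it, takes $O(|\mathcal U_j|)$ time. ∎

## 5. The numerical factors

We use Method C1 of Gill et al. [9], in the form given in [3, Algorithm 5]. If $\mathbf{LDL}^{\mathsf T}$ and $\mathbf{LDL}^{\mathsf T}+\sigma\mathbf{ww}^{\mathsf T}$ are positive definite, this dense method computes the factors $\overline{\mathbf L}$ and $\overline{\mathbf D}$ of the latter matrix.

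**Algorithm 3** (numerical update or downdate).

> $\tau=1$ and $\mathbf x=\mathbf w$
>
> **for** $j=1$ **to** $m$ **do**
>
> &emsp;$\tau'=\tau+\sigma x_j^2/d_j$, then $\overline d_j=d_j\tau'/\tau$, then $\tau=\tau'$
>
> &emsp;**for** $i>j$ **do** $x_i=x_i-x_jl_{ij}$, then $\overline l_{ij}=l_{ij}+\sigma x_jx_i/(\tau d_j)$
>
> **end for**

The operations on $\mathbf x$ are a forward substitution, so $\mathbf x$ ends as $\mathbf v=\mathbf L^{-1}\mathbf w$. The next theorem contains Theorem 5.2 and Corollary 5.3 of [3], together with the optimality statement of that paper.

**Theorem 5.1.** *Neglect numerical cancellation. The pattern of $\mathbf v$ is $\mathcal S$. The entries of the factors that change are the $d_j$ with $j\in\mathcal S$ and the $l_{ij}$ with $j\in\mathcal S$ and $i\in\mathcal U_j\setminus\{j\}$. Algorithm 2, together with Algorithm 3 restricted to these entries, modifies the factorization in time proportional to their number.*

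*Proof.* Take the chain $\mathcal W_j$ from the proof of Theorem 4.1, formed in the run that contains $\mathbf w$. For $j\in\mathcal S$ we have $\mathcal L_j\cup\mathcal W_j=\mathcal U_j$. In an update this is (4.2), and in a downdate it follows from $\mathcal W_j\subseteq\mathcal U_j=\mathcal L_j$.

We claim that $(x_j,\dots,x_m)$ has pattern $\mathcal W_j$ before step $j$. This holds for $j=1$. If $j\notin\mathcal S$, then $x_j=0$ by (4.1), and step $j$ changes nothing. If $j\in\mathcal S$, then $v_j=x_j\neq0$, so $d_j$ changes, and $(x_{j+1},\dots,x_m)$ acquires the pattern
$$
(\mathcal L_j\cup\mathcal W_j)\setminus\{j\}=\mathcal U_j\setminus\{j\}=\mathcal W_{j+1}.
$$
A nonzero multiple of this vector is added to column $j$ of $\mathbf L$ below the diagonal. This proves the claim and identifies the entries that change. There are $\sum_{j\in\mathcal S}|\mathcal U_j|$ of them, and each costs a bounded amount of arithmetic. Lemma 4.2 gives the same bound for the symbolic work. ∎

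Cancellation can only create additional zeros. The restricted algorithm therefore remains correct, with the same time bound, when cancellation occurs.

## 6. Arbitrary positive definite matrices

Now let $\mathbf M$ and $\mathbf M+\sigma\mathbf{ww}^{\mathsf T}$ be symmetric positive definite, and put $\mathcal M_j=\{i\ge j:m_{ij}\neq0\}$. The symbolic factorization of $\mathbf M$ is given by (3.1) with the last sum replaced by $\mathcal M_j$ [3, section 6]. Since $\min\mathcal M_j=j$, this is Algorithm 1 with initial pool $\mathcal M_1,\dots,\mathcal M_m$.

As in [3], the pattern is modified in two phases. The first adds entries, and the second drops those that cancel. For $j\in\mathcal W$, let
$$
\overline{\mathcal M}_j=\mathcal M_j\cup\{i\in\mathcal W:i>j\},\qquad
\underline{\mathcal M}_j=\overline{\mathcal M}_j\setminus\{i\in\mathcal W:i>j,\ m_{ij}+\sigma w_iw_j=0\},
$$
and for $j\notin\mathcal W$ let $\overline{\mathcal M}_j=\underline{\mathcal M}_j=\mathcal M_j$. In this section a bar refers to the intermediate pattern $\overline{\mathcal M}$.

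**Theorem 6.1.** *Let $\mathcal N$ be either $\mathcal M$ or $\underline{\mathcal M}$. Let $a\in\mathcal W$ be such that $\mathcal N_j=\overline{\mathcal M}_j$ for all $j<a$. Then the path from $a$ in the elimination tree of $\mathcal N$ is contained in $\overline{\mathcal P}(a)$, and the factors of $\mathcal N$ and $\overline{\mathcal M}$ have the same multiset in every column outside $\overline{\mathcal P}(a)$.*

The first index at which $\mathcal N$ and $\overline{\mathcal M}$ differ lies in $\mathcal W$. Choosing it as $a$ gives both halves of [3, Theorem 6.1].

*Proof.* For each $j>a$ with $\mathcal N_j\neq\overline{\mathcal M}_j$, replace $\overline{\mathcal M}_j$ in the initial pool of $\overline{\mathcal M}$ by the two sets
$$
\mathcal N_j\qquad\text{and}\qquad\mathcal E_j=\{j\}\cup(\overline{\mathcal M}_j\setminus\mathcal N_j).
$$
Both have minimum $j$, and their sum is $\overline{\mathcal M}_j+\{j\}$. The only effect of this splitting is to raise the multiplicity of $j$ in column $j$ by one.

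Color $\mathcal N_a$, $\overline{\mathcal M}_a$, and the sets $\mathcal E_j$ red, and the other initial sets black. In both pools the black sets are the $\mathcal N_j$ with $j\neq a$. Every red set lies in $\overline{\mathcal M}_a$, because $\mathcal E_j\subseteq\{i\in\mathcal W:i>a\}$. Thus $(*)$ holds before step 1 with $\mathcal W_1=\overline{\mathcal M}_a$, whose minimum is $a$.

The proof of Theorem 4.1 uses nothing else about the initial pools. It therefore gives both conclusions for the split pool. Finally, the red set $\mathcal E_j$ is removed at step $j$, so $j\in\overline{\mathcal P}(a)$. Hence the splitting affected no column outside the path. ∎

For the computation we may take $a=k$ in both phases. There are three steps.

1. Run Algorithm 2 as an update. In place of $(\sigma,\mathcal W)$, start with $(+1,\overline{\mathcal M}_j\setminus\mathcal M_j)$ in $Q_j$ for each $j\in\mathcal W$.
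2. Run Algorithm 3 on the patterns $\overline{\mathcal L}_j$ with $j\in\overline{\mathcal P}(k)$.
3. Run Algorithm 2 as a downdate, starting with $(-1,\overline{\mathcal M}_j\setminus\underline{\mathcal M}_j)$ in $Q_j$ for each $j\in\mathcal W$.

Since $\mathcal W\subseteq\mathcal W_1$ and $\mathcal W_j\setminus\{j\}\subseteq\mathcal W_{j+1}$, (4.1) shows that $\mathcal W\subseteq\overline{\mathcal P}(k)$. The initial lists therefore lie on the path, and the proof of Lemma 4.2 applies to steps 1 and 3.

In step 2, the vector $\mathbf x$ has pattern $\mathcal W$ until step $k$. Since $\overline{\mathcal M}_k=\mathcal M_k\cup\mathcal W$ and $\mathcal M_k\subseteq\mathcal L_k$, (4.2) shows that its trailing part then acquires the pattern $\overline{\mathcal L}_k\setminus\{k\}=\mathcal W_{k+1}$. From there the proof of Theorem 5.1 applies unchanged. The total time is $O\big(\sum_{j\in\overline{\mathcal P}(k)}|\overline{\mathcal L}_j|\big)$.

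## 7. Summary

When a column is added to $\mathbf A$, the old and new symbolic factorizations differ at each step only inside one set, which moves up the new path. The path theorem of Davis and Hager follows from this invariant, as does its counterpart for a general positive definite matrix. The same set is the pattern of the working vector in the numerical method, which explains why the symbolic and numerical work fall on the same columns.
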